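\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\STR}{\mathit{STR}}
\newcommand{\REP}{\mathit{REP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}
\DeclareMathOperator{\med}{med}

\begin{document}
\title{Which Jury Selection Procedure Convicts More Often?\\ Large-Jury Rates and Bounds for Every Jury Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We compare the verdicts produced by the Struck and the Strike and Replace procedures. Suppose that votes are independent, conviction requires unanimity, and seats and challenges grow in fixed proportions with the panel size $n$. Under a hazard-rate condition satisfied by log-concave densities, the ratio of the two conviction probabilities is $n^{\theta+o(1)}$, for an explicit $\theta$ that can have either sign. For any continuous positive density, we characterize both exponential rates of conviction and give a necessary and sufficient condition for them to agree at all proportions. For some polarized populations and proportions, Strike and Replace convicts exponentially more often. The reverse cannot happen. Finally, for every jury size and every monotone model of deliberation, if Strike and Replace errs with probability $\varepsilon$, then Struck errs with probability at most $\varepsilon(1+\ln(1/\varepsilon))$. The logarithm cannot be removed.
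\end{abstract}

\section{Introduction}

American courts organize peremptory challenges in two main ways. Under the Struck procedure ($\STR$), the lawyers see the whole panel before they challenge anyone. Under Strike and Replace ($\REP$), they must rule on each potential juror without knowing who comes next. Each lawyer would like to see the whole panel. Since their interests are opposed, however, showing it to both cannot benefit both. Which side gains, and by how much?

Moro and Van der Linden (2021) compare the two procedures in terms of who is seated. They close by asking which procedure is more likely to produce a conviction, and which is more likely to produce a correct verdict. They point out that an answer requires assumptions about how juries behave. We take up both questions, first assuming that juries behave as the lawyers in their model expect, and then assuming only that harsher jurors make conviction more likely.

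Section~\ref{sec:model} presents the model and Section~\ref{sec:example} gives a small example. Section~\ref{sec:large} studies unanimous juries with independent votes, as the number of seats $j$ and the numbers of challenges $d$ and $p$ of the defendant and the plaintiff grow in proportion. Write $V_M$ for the conviction probability under procedure $M$, and $n=j+d+p$. Under a hazard-rate condition, we prove that
\[
V_{\REP}/V_{\STR}=n^{\theta+o(1)},
\]
and we give $\theta$ in closed form. Unless $\theta=0$, the relative effect of the procedure therefore grows without bound, and the sign of $\theta$ identifies the side that gains. With uniformly distributed jurors, for instance, $\theta$ has the sign of $d-2j-p$.

Section~\ref{sec:polar} drops the hazard-rate condition, which can fail when the population is polarized. For every continuous positive density, and outside a nowhere dense set of proportions, one of two things happens. Either the same power law holds, or $\REP$ convicts \emph{exponentially} more often than $\STR$. We characterize the populations for which the second case arises, and we show that they exist.

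Section~\ref{sec:delib} shows that this asymmetry has a general source. For any jury size, any monotone model of deliberation, and any timing of disclosure, departing from $\STR$ can reduce a small probability of winning by at most a logarithmic factor. The same is then true of the probability of a wrong verdict. This bound is attained up to a constant.

\subsection*{Related Literature}

Roth, Kadane and DeGroot (1977) and Brams and Davis (1978) solve sequential challenge games by backward induction. We start from the recursion of the latter. Ford (2010) and Flanagan (2015) model the effects of challenges on juries and verdicts. Cohen, Klement, Neeman and Solan (2026) and Takatsuji (2026) study mechanisms for selecting representative juries. Anwar, Bayer and Hjalmarsson (2012) and Kostyshak and Sukhatme (2025) provide evidence that the draw of the panel affects convictions. We know of no earlier theorem that ranks $\STR$ and $\REP$ by conviction probability in large juries, or that bounds the difference for general deliberation.

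With one party and an additive payoff, our comparison becomes the multi-secretary problem. There the cost of deciding sequentially is bounded for finitely many types (Arlotto and Gurvich, 2019) and logarithmic for regular densities (Lueker, 1998; Bray, 2019). Zhang (2026) treats densities with gaps, using explicit certificates for the Bellman recursion. Our power law is a two-party, multiplicative counterpart of the logarithmic cost.

Several of our tools are borrowed. We pass to the limit by the method of Barles and Souganidis (1991). The bounds in Lemma~\ref{lem:bounds} are analogous to those of Bardi and Osher (1991) for nonconvex Hamilton--Jacobi equations, and one of them uses online gradient descent (Zinkevich, 2003). Condition \eqref{eq:chord} is a version of Oleinik's entropy condition. The function $v(1-\ln v)$ of Section~\ref{sec:delib} appears in the prophet inequality of Hill and Kertz (1983) for one choice among dependent variables.

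\section{Model}\label{sec:model}

We use the model of Moro and Van der Linden (2021). A defendant $D$ and a plaintiff $P$ hold $d\ge1$ and $p\ge1$ challenges. A jury of $j\ge1$ members is formed from a \textbf{panel} of $n=j+d+p$. Panel member $i$ votes to convict with probability $c_i$. The $c_i$ are independent copies of a random variable $C$ on $[0,1]$ with distribution function $F$. Both parties observe $c_i$ when $i$ is presented. The plaintiff maximizes the probability of conviction and the defendant minimizes it.

Until Section~\ref{sec:delib} we maintain two assumptions. First, $F$ has a density $f$ that is continuous and positive on $(0,1)$. Second, a jury convicts with probability equal to the product of its members' $c_i$.

Under $\STR$, the parties remove the $p$ lowest and the $d$ highest members of the panel. Under $\REP$, members are presented one at a time, and each is challenged or seated before the next appears.

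A state of $\REP$ is a pair $(t,s)$. Here $s=(\pi,\delta)$ lists the challenges left to $P$ and $D$, and $t-\pi-\delta$ is the number of empty seats. Let $V(t,s)$ be the value of the game started there, so that $V_{\REP}=V(n,(p,d))$. Brams and Davis (1978) show that, while a seat is empty and both parties have challenges,
\begin{equation}\label{eq:bellman}
V(t+1,s)=\E\,\med\{V(t,s-e_1),\ C\,V(t,s),\ V(t,s-e_2)\},
\end{equation}
where $\med$ is the median of three numbers and $e_1,e_2$ are the unit vectors.

The \textbf{shares} are $x=p/n$, $y=d/n$ and $z=j/n=1-x-y$. The point $\xi=(x,y)$ lies in the open triangle $\Delta=\{x,y,z>0\}$. A limit as $n\to\infty$ at rational shares is taken along the $n$ for which $nx$ and $ny$ are integers.

\section{An illustrative example}\label{sec:example}

Let $C$ be uniform. If $j=d=p=1$, both procedures convict with probability $1/2$, by symmetry.

Now add a seat. Under $\STR$ the jury consists of the middle two of four draws, and $V_{\STR}=4/15\approx0.267$. Under $\REP$, a first-round challenge leads to a game of value $1/6$ if $P$ makes it, and $29/80$ if $D$ makes it. Hence
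\[
V_{\REP}=\E\med\{1/6,\ C/2,\ 29/80\}\approx0.259 .
\]
Although the population and the challenges are symmetric, $\REP$ helps the defendant.

If we instead keep one seat and give $D$ a second challenge, then $V_{\STR}=0.4$ and $V_{\REP}=\E\med\{39/128,C,1/2\}\approx0.421$. So no single ranking holds for all parameters.

\section{Conviction rates in large juries}\label{sec:large}

For $a\le b$, let $I(a,b)=\int_a^b c\,dF(c)$. The comparison is governed by cutoffs $0<a<b<1$ that solve
\begin{equation}\label{eq:cut}
\frac{aF(a)}{x}=\frac{I(a,b)}{z}=\frac{b(1-F(b))}{y}.
\end{equation}
They describe the marginal jurors in the panels that lead to conviction, which are harsher than typical panels. Define the elasticities
\[
A=\frac{af(a)}{F(a)},\qquad B=\frac{bf(b)}{1-F(b)},
\]
and let
\begin{equation}\label{eq:theta}
\Gamma=(A+1-x)(B-1+y)+xy,\qquad
\theta=\frac{2z+(1-y)A-(1-x)B}{2\Gamma}.
\end{equation}

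\begin{prop}\label{prop:power}
Suppose that
\begin{equation}\label{eq:hazard}
cf(c)>F(c)(1-F(c))\quad\text{for all }c\in(0,1).
\end{equation}
Then, at any rational shares, \eqref{eq:cut} has a unique solution, $\Gamma>0$, and
\[
V_{\REP}/V_{\STR}=n^{\theta+o(1)}\quad\text{as }n\to\infty .
\]
In particular, the ratio tends to infinity if $2j+(j+p)A>(j+d)B$, and to zero if $2j+(j+p)A<(j+d)B$.
\end{prop}

Proofs are collected in the Appendix. Condition \eqref{eq:hazard} holds whenever the hazard rate is nondecreasing, because then $cf/(1-F)\ge-\ln(1-F)>F$. It therefore holds for every log-concave density.

To see why a power appears, consider a round with $t$ potential jurors left. Each party misjudges its ideal cutoff by about $t^{-1/2}$, at a proportional cost of order $1/t$. The net effect of the two errors is a factor of about $1+\theta/t$, and these factors compound over the rounds. The party whose marginal jurors are more dispersed, that is, whose elasticity is lower, tends to lose more.

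\begin{cor}\label{cor:sign}
(a) If $f$ is nondecreasing and $d\le p$, then $\theta<0$, so $\REP$ convicts less often than $\STR$ for large $n$.
(b) If $C$ is uniform, then
\[
\theta=\frac{j\,(d-2j-p)}{2(2j+p)(n+j)}.
\]
\end{cor}

For a uniform population and the proportions of a jury of twelve with six challenges a side, $\theta=-2/15$. These statements are asymptotic. As the last example of Section~\ref{sec:example} shows, the ranking in a small jury can differ from the sign of $\theta$.

\section{Polarized populations}\label{sec:polar}

Condition \eqref{eq:hazard} fails if the density is low enough between two groups, and \eqref{eq:cut} may then have several solutions. To treat this case, define
\begin{align*}
J(a,b;\xi)&=x\ln\frac{F(a)}{x}+z\ln\frac{I(a,b)}{z}+y\ln\frac{1-F(b)}{y},\\
W(\xi)&=\sup_{0<a<b<1}J(a,b;\xi),\\
H(\alpha,\beta)&=\ln\E\med\{e^\alpha,C,e^\beta\}.
\end{align*}
On the boundary $\partial\Delta$, terms of $J$ with a zero share are omitted. For $\xi\in\Delta$, the supremum is attained and every maximizer solves \eqref{eq:cut}. Let $\cM(\xi)$ be the set of points $(\ln a,\ln b)$ corresponding to maximizers. Call $\xi$ \textbf{regular} if the maximizer is unique and $\Gamma\neq0$ there. At regular shares, we evaluate $\theta$ at that maximizer.

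For a smooth function $\psi$ of the shares, put
\[
\cE[\psi]=\psi-\xi\cdot\nabla\psi-H(-\nabla\psi).
\]
We use the standard notion of a viscosity solution of $\cE=0$, which is recalled in the Appendix.

\begin{prop}\label{prop:all}
Let $f$ be any continuous positive density on $(0,1)$.
\begin{enumerate}
\item[(a)] The equation $\cE=0$ has a unique viscosity solution $R$ that is continuous on $\ol\Delta$ and equals $W$ on $\partial\Delta$. It satisfies $R\ge W$. At all rational shares,
\[
V_{\STR}=e^{nW(\xi)+o(n)},\qquad V_{\REP}=e^{nR(\xi)+o(n)}.
\]
Thus $V_{\REP}/V_{\STR}$ grows exponentially on the open set $O=\{\xi\in\Delta:R>W\}$.
\item[(b)] The regular shares form an open set of full measure. At all regular rational shares outside the closure of $O$, we have $V_{\REP}/V_{\STR}=n^{\theta+o(1)}$.
\item[(c)] The set $O$ is empty if and only if, for every $\xi\in\Delta$ and every convex combination of points $\mu_i\in\cM(\xi)$,
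\begin{equation}\label{eq:chord}
H\Big(\sum_i\lambda_i\mu_i\Big)\le\sum_i\lambda_iH(\mu_i).
\end{equation}
Any $\xi$ at which \eqref{eq:chord} fails belongs to $O$.
\end{enumerate}
\end{prop}

Condition \eqref{eq:chord} can be checked without solving the game. It is automatic when the maximizer is unique. Several maximizers mean that conviction can come about through several kinds of panel, each calling for a different defense. Under $\STR$ the defendant sees which kind has been drawn. Under $\REP$ the defendant must spend challenges before finding out, and \eqref{eq:chord} determines whether this is ever exponentially costly.

\begin{prop}\label{prop:example}
Let $F_0$ put masses $2/3$, $1/12$ and $1/4$ on the points $0.05$, $0.2$ and $0.8$. For every $F$ with a continuous positive density that is sufficiently close to $F_0$ in the weak topology, $O$ is nonempty.
\end{prop}

The proof locates the gap near $(x,y,z)\approx(0.40,0.50,0.10)$, where challenges are numerous relative to seats.

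\section{Deliberation and correct verdicts}\label{sec:delib}

We now fix $j,d,p$ at arbitrary values and let $F$ be any continuous distribution function. A jury convicts with probability $G(c_1,\dots,c_j)$. We assume only that the \textbf{verdict function} $G$ is Borel, symmetric and nondecreasing. This allows majority rules, correlated votes and persuasion.

We also allow any \textbf{challenge procedure}. By this we mean a finite game form with the following properties. Panel members are shown to both parties, in batches of any size. A party with challenges left has an opportunity to challenge each member after seeing that member and before the member is seated. The jury consists of the first $j$ unchallenged members in panel order. This class contains $\STR$, $\REP$, and the variants of $\REP$ with groups or backstrikes.

Let $V_M$ be the conviction probability in any equilibrium of $M$. Let $h(v)=v(1-\ln v)$, with $h(0)=0$.

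\begin{prop}\label{prop:universal}
For every challenge procedure $M$, every continuous $F$, every verdict function $G$ and all $j,d,p\ge1$,
\[
V_{\STR}\le\min\{h(V_M),\ (n+1)V_M\}.
\]
The same inequality holds with $1-V_{\STR}$ and $1-V_M$ in place of $V_{\STR}$ and $V_M$.
\end{prop}

For example, if $\STR$ convicts half the time, every challenge procedure convicts with probability between $0.18$ and $0.82$. The idea is that a party who wins only on favorable panels loses little by acting as though the panel will be favorable.

To discuss accuracy, let a case consist of $F$, $G$ and the defendant's guilt. Cases are drawn from an arbitrary distribution, and the parties observe $F$ and $G$. The probability of a wrong verdict is
\[
\varepsilon_M=\E\big[V_M\mathbf 1_{\rm innocent}+(1-V_M)\mathbf 1_{\rm guilty}\big].
\]

\begin{cor}\label{cor:error}
For every challenge procedure $M$, we have $\varepsilon_M^2/2\le\varepsilon_{\STR}\le h(\varepsilon_M)$.
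\end{cor}

No challenge procedure improves on the accuracy of $\STR$ by more than a logarithmic factor. Moreover, along any sequence of environments, errors vanish under one challenge procedure if and only if they vanish under all. The logarithm is needed even when $M=\REP$.

\begin{prop}\label{prop:tight}
There are a constant $c_0>0$ and a sequence of environments $(j,d,p,F,G)$ along which $V_{\STR}\to0$ and $V_{\STR}\ge c_0\,h(V_{\REP})>0$.
\end{prop}

In these environments $G$ depends only on the most lenient juror, as it does under unanimity with perfectly correlated votes.

\section{Conclusion}

With independent votes and unanimity, the timing of disclosure generally has a lasting effect on the ratio of conviction probabilities. Under the hazard-rate condition that ratio follows an explicit power law. Without the condition it can also be exponential, but only in the direction of more convictions under Strike and Replace. For arbitrary monotone deliberation, Struck is within a logarithmic factor of the most accurate challenge procedure. We have not determined the exact ranking at a given finite size, or the analogue of $\theta$ for supermajority rules.

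\appendix
\section{Appendix}

\subsection{Preliminary results}

Throughout this subsection, the assumptions of Section~\ref{sec:model} are in force. For $a\le b$, write
\[
m(a,b)=aF(a)+I(a,b)+b(1-F(b)),
\]
so that $H(\alpha,\beta)=\ln m(a,b)$ when $a=e^\alpha$ and $b=e^\beta$. The function $H$ is Lipschitz on $\mathbb R^2$. On the convex set $\Omega=\{\alpha<\beta<0\}$ it is $C^2$, with
\[
\nabla H=\big(aF(a)/m,\ b(1-F(b))/m\big).
\]
Hence \eqref{eq:cut} is equivalent to $\nabla H(\alpha,\beta)=\xi$, and the common value in \eqref{eq:cut} is $m$. At such a point,
\begin{equation}\label{eq:hess}
\nabla^2H=\begin{pmatrix}x(1-x+A)&-xy\\-xy&y(1-y-B)\end{pmatrix},\qquad \det\nabla^2H=-xy\Gamma .
\end{equation}

\subsubsection*{The conviction probability under Struck}

\begin{lem}\label{lem:str}
(i) For $\xi\in\Delta$, the set $\cM(\xi)$ is nonempty and compact. Each $\mu\in\cM(\xi)$ satisfies $\nabla H(\mu)=\xi$ and $W(\xi)=H(\mu)-\xi\cdot\mu$. The one-sided derivative of $W$ in direction $v$ is $\max_{\mu\in\cM(\xi)}(-\mu\cdot v)$.

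(ii) The regular shares form an open set of full measure. On this set $W$ is $C^2$, $\nabla W=-\mu$, and $\nabla^2W=-(\nabla^2H(\mu))^{-1}$.

(iii) At rational shares, $\ln V_{\STR}=nW(\xi)+o(n)$. If $\xi$ is regular, the error is $O(1)$.
\end{lem}

\begin{proof}
(i) The function $J$ tends to $-\infty$ at the boundary of $\{0<a<b<1\}$, locally uniformly in $\xi$. Its first-order conditions are \eqref{eq:cut}. Substituting them gives $J=H(\mu)-\xi\cdot\mu$ and $\nabla_\xi J=-\mu$. The last claim is Danskin's envelope theorem.

(ii) Since $W$ is locally Lipschitz, it is differentiable almost everywhere. By (i), $\cM$ is a singleton at such points. By Sard's theorem and \eqref{eq:hess}, $\Gamma\ne0$ at every solution of $\nabla H=\xi$, for almost every $\xi$. If $\xi_0$ is regular, the maximizers at nearby shares are close to the one at $\xi_0$. The inverse function theorem, applied to $\nabla H$, gives the remaining claims.

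(iii) Let $u=F(a)$ and $v=F(b)$. Conditioning on the $p$-th lowest and the $d$-th highest panel members,
\[
V_{\STR}=\frac{n!}{(p-1)!\,j!\,(d-1)!}\iint_{u<v}u^{p-1}I^j(1-v)^{d-1}\,du\,dv
\asymp n\iint_{u<v}\frac{e^{nJ}}{u(1-v)}\,du\,dv,
\]
by Stirling's formula. This gives the first claim. The function $J$ is $C^2$ in $(u,v)$, and at a maximizer
\[
-J_{uu}=\frac{a^2}{m^2}\Big(\frac{A+1}{Ax}+\frac1z\Big),\qquad
-J_{vv}=\frac{b^2}{m^2}\Big(\frac{B-1}{By}+\frac1z\Big),\qquad
J_{uv}=\frac{ab}{m^2z}.
\]
The determinant is $a^2b^2\Gamma/(m^4ABxyz)$. At regular shares the maximum is therefore unique and nondegenerate. By Laplace's method, the last integral is then of order $e^{nW}/n$.
\end{proof}

\subsubsection*{Bounds for Strike and Replace}

Let $w=\ln V$. Let $\ol R(\xi)$ and $\ul R(\xi)$ be the upper and lower limits of $w(t,s)/t$ as $t\to\infty$ and $s/t\to\xi$. These functions are upper and lower semicontinuous, respectively. On $\ol\Delta$, define
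\[
\ol W(\xi)=\inf_{\alpha<0}\ \max_{\alpha\le\beta\le0}\ [H(\alpha,\beta)-x\alpha-y\beta].
\]

\begin{lem}\label{lem:bounds}
We have $W\le\ul R\le\ol R\le\ol W$ on $\Delta$, and $\ol W\le W$ on $\partial\Delta$.
\end{lem}

\begin{proof}
Think of all $n$ panel members as drawn in advance.

\emph{Lower bound.} Fix $a<b$ and let $P$ challenge exactly the members below $a$, while its challenges last. Suppose that the panel has $p$ members below $a$, $j$ in $[a,b]$, and $d$ above $b$. Whatever $D$ does, the product over the jury is then at least the product over the middle $j$. Thus
\[
V_{\REP}\ge\frac{n!}{p!\,j!\,d!}F(a)^pI(a,b)^j(1-F(b))^d ,
\]
and Stirling's formula gives $\ul R\ge J(a,b;\cdot)$.

\emph{Upper bound.} Fix $\alpha<0$, and put $\eta=|\alpha|/\sqrt n$ and $X_i=\max\{\ln c_i,\alpha\}$. Define
\[
\beta_1=0,\qquad \chi_i=\mathbf 1\{X_i>\beta_i\},\qquad \beta_{i+1}=\beta_i+\eta(\chi_i-y).
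\]
Let $D$ challenge member $i$ when $\chi_i=1$. In that case $\beta_i<0$, so $\sum_{l\le i}\chi_l<(i-1)y+1\le d+1$. The strategy is therefore feasible.

Put $k=d-\sum_{i\le n}\chi_i\ge0$. Then $\beta_{n+1}=-\eta k$, and summing $\beta_{i+1}^2-\beta_i^2$ gives
\[
\sum_i\beta_i(\chi_i-y)\ge\eta k^2/2-\eta n/2 .
\]
The jury is drawn from the $j+p+k$ members with $\chi_i=0$, and every $X_i$ is at least $\alpha$. Hence
\begin{align*}
\sum_{\rm jury}\ln c_i
&\le\sum_{i\le n}\big[\min\{X_i,\beta_i\}-\beta_i\chi_i\big]-(p+k)\alpha\\
&\le\sum_{i\le n}\big[\min\{X_i,\beta_i\}-y\beta_i\big]-p\alpha+|\alpha|\sqrt n ,
\end{align*}
where we used $|\alpha|k-\eta k^2/2\le\alpha^2/(2\eta)$. The function $\beta\mapsto\ln\E e^{\min\{X_i,\beta\}}-y\beta$ increases below $\alpha$, decreases above $0$, and equals $H(\alpha,\beta)-y\beta$ in between. Taking successive conditional expectations,
\[
\ln V_{\REP}\le n\max_{\alpha\le\beta\le0}[H(\alpha,\beta)-x\alpha-y\beta]+|\alpha|\sqrt n .
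\]
This gives $\ol R\le\ol W$.

\emph{The boundary.} If $z=0$, letting $F(a),F(b)\to x$ gives $W\ge0$, and letting $\alpha\uparrow0$ gives $\ol W\le0$. If $x=y=0$, both functions equal $\ln\E C$.

If $y=0<x<1$, choose $a$ with $aF(a)=x\,m(a,1)$. Then $\ol W\le H(\alpha,0)-x\alpha=\lim_{b\uparrow1}J\le W$.

Finally, let $x=0<y<1$. Since $H(\alpha,\beta)-y\beta\le z\beta$ and $H(\alpha,0)\ge\ln\E C$, the maximizing $\beta$ stays bounded as $\alpha\to-\infty$. So $\ol W\le\max_{0<b\le1}[\ln m(0,b)-y\ln b]$. This maximum is interior, and there $b(1-F(b))=y\,m(0,b)$. Its value is thus $\lim_{a\downarrow0}J\le W$.
\end{proof}

\subsubsection*{Comparison with smooth functions}

Equation \eqref{eq:bellman} reads $w(t+1,s)=Tw(t,s)$, where
\[
Tu(t,s)=u(t,s)+H\big(u(t,s-e_1)-u(t,s),\ u(t,s-e_2)-u(t,s)\big).
\]
The median form shows that $T$ is monotone. It also commutes with the addition of constants.

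Let $K\subset\Delta$ be a closed disc, let $\psi$ be $C^2$ near $K$, and let
\[
u(t,s)=t\psi(s/t)+\vartheta\ln t
\]
for some real $\vartheta$. Uniformly for $\xi=s/t\in K$, Taylor's theorem gives
\begin{align*}
u(t+1,s)-u(t,s)&=\psi-\xi\cdot\nabla\psi+\frac{\xi^\top\nabla^2\psi\,\xi+2\vartheta}{2t}+o(1/t),\\
u(t,s-e_i)-u(t,s)&=-\psi_i+\frac{\psi_{ii}}{2t}+o(1/t).
\end{align*}
Since $H$ is Lipschitz,
\begin{equation}\label{eq:first}
u(t+1,s)-Tu(t,s)=\cE[\psi](\xi)+O(1/t).
\end{equation}
If $-\nabla\psi$ maps $K$ into $\Omega$, we can also expand $H$ to obtain
\begin{equation}\label{eq:second}
u(t+1,s)-Tu(t,s)=\cE[\psi](\xi)+\frac{\vartheta-\Theta[\psi](\xi)}{t}+o(1/t),
\end{equation}
where $\Theta[\psi]=\frac12\sum_iH_i(-\nabla\psi)\psi_{ii}-\frac12\xi^\top\nabla^2\psi\,\xi$.

\begin{lem}\label{lem:cone}
Suppose that $\ol R<\psi$ on $\partial K$, and that $u(t+1,s)\ge Tu(t,s)$ whenever $t$ is large and $s/t\in K$. Then $w\le u+O(1)$ for $s/t\in K$. Likewise, if $\ul R>\psi$ on $\partial K$ and $u(t+1,s)\le Tu(t,s)$ at those states, then $w\ge u-O(1)$.
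\end{lem}

\begin{proof}
By the definition of $\ol R$ and compactness, there is a neighborhood of $\partial K$ such that $w\le u$ whenever $t$ is large and $s/t$ lies in it. Fix a large $t_0$. Choose $L\ge0$ such that $w\le u+L$ at the finitely many states with $t\le t_0$ and $s/t\in K$.

For $t\ge t_0$, consider a state $(t+1,s)$ whose shares lie in $K$. Either these shares lie in the neighborhood, or the shares of all three successor states lie in $K$. In the second case, induction gives $w(t+1,s)\le Tu(t,s)+L\le u(t+1,s)+L$. The other statement is symmetric.
\end{proof}

\begin{lem}\label{lem:local}
If $\xi_0$ is rational and regular, and $\ol R=W$ near $\xi_0$, then $V_{\REP}/V_{\STR}=n^{\theta+o(1)}$ at $\xi_0$.
\end{lem}

\begin{proof}
Near $\xi_0$ we have $\ul R=\ol R=W$. Lemma~\ref{lem:str} gives $\cE[W]=0$ and $\nabla H(-\nabla W)=\xi$ there. With $\Sigma=\operatorname{diag}(\xi)-\xi\xi^\top$, \eqref{eq:hess} yields
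\begin{align*}
\Theta[W]&=-\tfrac12\operatorname{tr}\big(\Sigma(\nabla^2H)^{-1}\big)\\
&=\frac{(1-x)(1-y-B)+(1-y)(1-x+A)-2xy}{2\Gamma}=\theta .
\end{align*}
Fix $\zeta>0$, and take $\psi_\pm=W\pm\eta|\xi-\xi_0|^2$ and $\vartheta_\pm=\theta(\xi_0)\pm\zeta$. Because $\nabla H(-\nabla W)=\xi$, the terms of $\cE[\psi_\pm]$ that are linear in the gradient of the perturbation cancel. This leaves
\[
\cE[\psi_\pm]=\pm\eta|\xi-\xi_0|^2+O(\eta^2|\xi-\xi_0|^2).
\]
Choose $\eta>0$ and a disc $K$ centered at $\xi_0$ so small that, on $K$, we have $-\nabla\psi_\pm\in\Omega$, $\pm\cE[\psi_\pm]\ge0$, and $|\Theta[\psi_\pm]-\theta(\xi_0)|<\zeta/2$. On $\partial K$ we have $\psi_-<W<\psi_+$. By \eqref{eq:second}, both parts of Lemma~\ref{lem:cone} apply. At the center they give
\[
|\ln V_{\REP}-nW(\xi_0)-\theta\ln n|\le\zeta\ln n+O(1).
\]
Since $\zeta$ is arbitrary, Lemma~\ref{lem:str}(iii) completes the proof.
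\end{proof}

\subsection{Proof of Proposition \ref{prop:power} and Corollary \ref{cor:sign}}

Take any point of $\Omega$ and set $(x,y)=\nabla H$ there. Since $m\le b$, we have $1-y\le F(b)$, and \eqref{eq:hazard} gives $F(b)<B$. Hence $H_{\beta\beta}<0<H_{\alpha\alpha}$ and $\Gamma>0$ throughout $\Omega$.

The Jacobian of $(H_\alpha,-H_\beta)$ thus has positive definite symmetric part on a convex set, so this map is injective. It follows that \eqref{eq:cut} has exactly one solution and that all shares are regular. If $(\alpha,\beta)$ is that solution, concavity shows that $\beta$ maximizes $\beta'\mapsto H(\alpha,\beta')-y\beta'$ on $[\alpha,0]$. Therefore $\ol W\le W$ on $\Delta$. Lemmas~\ref{lem:bounds} and \ref{lem:local} give the proposition.

A nondecreasing density has a nondecreasing hazard rate, and it satisfies
\[
m(yB-xA)=b^2f(b)-a^2f(a)\ge(b^2-a^2)f(b)\ge2I(a,b)=2zm .
\]
So $B\ge(2z+xA)/y$. Now $1-x>y$, and $x(1-x)\ge y(1-y)$ when $x\ge y$. Hence $(1-x)B>2z+(1-y)A$, which proves (a). For the uniform density, $A=1$ and $B=(2z+x)/y$. Substituting in \eqref{eq:theta} gives (b). \qed

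\subsection{Proof of Proposition \ref{prop:all}}

An upper semicontinuous function is a \emph{subsolution} if $\cE[\psi](\xi)\le0$ whenever a $C^2$ function $\psi$ touches it locally from above at $\xi\in\Delta$. A lower semicontinuous function is a \emph{supersolution} if $\cE[\psi](\xi)\ge0$ whenever $\psi$ touches it locally from below. A viscosity solution is both.

We use the comparison theorem of Crandall, Ishii and Lions (1992, Theorem 3.3). For our equation it states that, if a subsolution and a supersolution are respectively upper and lower semicontinuous on $\ol\Delta$, and the first is at most the second on $\partial\Delta$, then the same holds on $\Delta$. Its hypotheses hold for the operator $(\xi,r,q)\mapsto r-\xi\cdot q-H(-q)$. Indeed, this operator is continuous, has slope one in $r$, and changes by at most $|q||\xi-\xi'|$ when $\xi$ is replaced by $\xi'$.

\medskip\noindent\textbf{Part (a).} Suppose that $\psi$ touches $\ol R$ from above at $\xi_0$ and that $\cE[\psi](\xi_0)>0$. On a disc $K$ of small radius $r$ around $\xi_0$, let
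\[
\tilde\psi=\psi+|\xi-\xi_0|^2-r^2/2 .
\]
Then $\cE[\tilde\psi]>0$ on $K$, and $\tilde\psi>\ol R$ on $\partial K$. By \eqref{eq:first} and Lemma~\ref{lem:cone} with $\vartheta=0$, we get $\ol R(\xi_0)\le\psi(\xi_0)-r^2/2$, a contradiction. So $\ol R$ is a subsolution. Symmetrically, $\ul R$ is a supersolution.

Extend both functions to $\partial\Delta$ by $W$. On $\ol\Delta$, the function $W$ is a supremum of continuous functions and $\ol W$ is an infimum of continuous functions. By Lemma~\ref{lem:bounds}, the extensions are therefore still upper and lower semicontinuous. Comparison gives $\ol R\le\ul R$.

Their common value $R$ is thus a continuous solution, and it is unique by comparison. It satisfies $R\ge W$ and is the limit of $w/t$. Lemma~\ref{lem:str}(iii) gives the statement about $\STR$.

\medskip\noindent\textbf{Part (b).} This follows from Lemma~\ref{lem:str}(ii) and Lemma~\ref{lem:local}.

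\medskip\noindent\textbf{Part (c).} Let $\bar\mu=\sum_i\lambda_i\mu_i$ be a convex combination of points of $\cM(\xi)$. If $\psi(\xi)=W(\xi)$ and $-\nabla\psi(\xi)=\bar\mu$, then Lemma~\ref{lem:str}(i) gives
\begin{equation}\label{eq:test}
\cE[\psi](\xi)=\sum_i\lambda_iH(\mu_i)-H(\bar\mu).
\end{equation}
If $\psi$ touches $W$ from below at $\xi$, the formula for the directional derivative shows that $-\nabla\psi(\xi)$ is such a combination. So if \eqref{eq:chord} always holds, $W$ is a supersolution, and comparison gives $R\le W$.

Conversely, suppose that $R(\xi)=W(\xi)$. Let $(a_i,b_i)$ be the maximizer corresponding to $\mu_i$. The smooth function $\psi=\sum_i\lambda_iJ(a_i,b_i;\cdot)$ satisfies $\psi\le W\le R$, with equality at $\xi$, and $-\nabla\psi(\xi)=\bar\mu$. Since $R$ is a supersolution, \eqref{eq:test} gives \eqref{eq:chord} at $\xi$. \qed

\subsection{Proof of Proposition \ref{prop:example}}

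Let $Q$ be the quantile function. We can write
\begin{equation}\label{eq:quantile}
W(\xi)=\sup_{0<u<v<1}\Big[x\ln\frac ux+z\ln\frac{\int_u^vQ}{z}+y\ln\frac{1-v}{y}\Big].
\end{equation}
This formula also defines a function $W_0$ for $F_0$. Let $H_0$ be the function $H$ for $F_0$.

Suppose that $F_k\to F_0$ weakly and that $O$ is empty for each $F_k$. Then each $W_k$ is a supersolution for $H_k$. The quantile functions converge in $L^1$, so $W_k\to W_0$ and $H_k\to H_0$ locally uniformly. If $\psi$ touches $W_0$ from below at $\xi_0$, then $W_k-\psi+|\xi-\xi_0|^2$ has local minimum points converging to $\xi_0$. Passing to the limit in the supersolution inequality shows that $W_0$ is a supersolution for $H_0$. We show that it is not.

Multiplying all types by $20$ adds $z\ln20$ to $W_0$ and preserves the supersolution property. We may therefore take the types to be $1$, $4$ and $16$. With $m(a,b)=\E\med\{a,C,b\}$,
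\[
m(1,1)=1,\qquad m(1,4)=2,\qquad m(4,16)=7,\qquad m(2,4)=8/3 .
\]
We claim that on the rectangle $8/21<x<3/7$, $1/2<y<4/7$,
\[
W_0=\max\{0,\ell\},\qquad\text{where }\ell(\xi)=\ln7-(x+2y)\ln4 .
\]

If $b=Q(v)$ and $0<a\le b$, then $au+\int_u^vQ+b(1-v)\le m(a,b)$. By concavity of the logarithm, the bracket in \eqref{eq:quantile} is then at most $\ln m(a,b)-x\ln a-y\ln b$. For $b=1,4,16$, take $a=1,1,4$, respectively. The resulting bounds are $0$, $(1-2y)\ln2<0$, and $\ell$. The value $0$ is attained at $(u,v)=(x,1-y)$. The value $\ell$ is attained at $(u,v)=(7x/4,\,1-7y/16)$, where $2/3<u<3/4<v$ and $\int_u^vQ=7z$. This proves the claim.

Let $x_0=2/5$, and choose $y_0$ so that $\ell(\xi_0)=0$. Then $y_0\approx0.502$, and $y_0>1/2$ because $7^5>2^{14}$. So $\xi_0$ lies in the rectangle, and $\ell/2$ touches $W_0$ from below there. But
\[
\cE[\ell/2](\xi_0)=\tfrac12\ln7-\ln m(2,4)=\tfrac12\ln\tfrac{63}{64}<0 ,
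\]
which is the required contradiction. \qed

\subsection{Proof of Proposition \ref{prop:universal} and Corollary \ref{cor:error}}

Composing $G$ with the quantile function, we may assume that $F$ is uniform. Let $\varphi(u)$ be the expectation of $G$ at the lowest $j$ of $j+d$ independent uniform draws from $[u,1]$. This function is nondecreasing, with values in $[0,1]$. Conditioning on the $p$-th lowest panel member $c_{(p)}$ gives
\[
V_{\STR}=\E\varphi(c_{(p)}).
\]

Under $M$, let $P$ challenge the members below $u$, and no others. Suppose that the panel has at most $p$ such members. Then none of them is seated. Since $D$ removes at most $d$ members, the jury is contained in the first $j+d$ members above $u$. Given the positions of the members below $u$, these $j+d$ members are independent and uniform on $[u,1]$. As $G$ is monotone, $P$ guarantees
\begin{equation}\label{eq:guarantee}
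V_M\ge\varphi(u)\,\p[Bi(n,u)\le p]\qquad\text{for every }u\in(0,1).
\end{equation}

The probability in \eqref{eq:guarantee} is at least $S(u)=\p[c_{(p)}>u]$, and $S(c_{(p)})$ is uniform. Hence
\[
V_{\STR}\le\int_0^1\min\{1,V_M/r\}\,dr=h(V_M).
\]
Also, the probability density $(n+1)\p[Bi(n,u)=p]$ is proportional to $u$ times the density of $c_{(p)}$, so it is stochastically larger. Therefore
\[
V_{\STR}\le(n+1)\int_0^1\varphi(u)\,\p[Bi(n,u)=p]\,du\le(n+1)V_M .
\]
For the second statement, exchange the parties and replace $G(c)$ by $1-G(1-c)$.

For the corollary, let $v_M$ be the error probability in a given case. The proposition gives $v_{\STR}\le h(v_M)$ and $v_{\STR}\ge1-h(1-v_M)\ge v_M^2/2$. Average over cases and apply Jensen's inequality. \qed

\subsection{Proof of Proposition \ref{prop:tight}}

Let $N$ be a large integer. Take $j=p=N^3$, $d=1$, $\eta=1/N$, and $F$ uniform. Define the \emph{levels}
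\[
u_i=\tfrac12+\eta+i\eta^2,\qquad i=0,\dots,N.
\]
Put $g(u)=(4u(1-u))^{-p}$ and $\epsilon=1/g(u_N)=e^{-16N+o(1)}$. Let $G=\epsilon g(u_i)$, where $u_i$ is the highest level that does not exceed the lowest juror. Let $G=0$ if there is no such level.

\medskip\noindent\textbf{Struck.} The lowest juror is the median of $2p+1$ uniform draws, whose density is of order $\sqrt p/g(u)$. On $[u_0,u_N]$ we have $(\ln g)'=O(N^2)$, so $g$ changes by a bounded factor between adjacent levels. Thus $V_{\STR}$ is at least a constant times $\epsilon\eta\sqrt p=\epsilon\sqrt N$. It is also $O(\epsilon\sqrt p)$, so it tends to zero.

\medskip\noindent\textbf{Strike and Replace.} Let $D$ never challenge, and fix any strategy of $P$. The game ends within $2p$ draws. Let $m_t$ be the highest level not exceeding any juror seated in the first $t$ draws, with $m_t=u_0$ if there is no such level. Thus $m_0=u_N$, and $m_t$ is nonincreasing. Let $r_t$ count the $i\le t$ with $c_i<m_{i-1}$.

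If $G>0$, each seated juror counted by $r_t$ lowers the level. So at most $N$ of the $p$ seated jurors are counted, and
\begin{equation}\label{eq:payoff}
G\le\epsilon\,g(m_{2p})\,\mathbf 1\{r_{2p}\le p+N\}.
\end{equation}

\emph{The first $p$ draws.} Define $L_t(u)=(2u)^{-r_t}(2-2u)^{r_t-t}$, which is log-convex in $u$. Put
\[
X_t=L_t(u_0),\qquad Z_t=\max_{u_0\le u\le m_t}L_t(u)=\max\{X_t,L_t(m_t)\}.
\]
We show that $Z_t+X_t^2/Z_t$ is a supermartingale. Let $\rho(u)=L_{t+1}(u)/L_t(u)$. By log-convexity,
\[
X_{t+1}\le Z_{t+1}\le\max\{X_{t+1},Z_t\rho(m_t)\}.
\]
The function $Z\mapsto Z+X^2/Z$ is minimized at $Z=X$ and increases beyond it. Therefore
\[
Z_{t+1}+\frac{X_{t+1}^2}{Z_{t+1}}\le Z_t\,\rho(m_t)+\frac{X_t^2}{Z_t}\,\frac{\rho(u_0)^2}{\rho(m_t)}.
\]
Given the past, $\rho(m_t)$ has mean one. Writing $\sigma=m_t-u_0\in[0,\eta]$, the mean of $\rho(u_0)^2/\rho(m_t)$ is
\[
\frac{m_t^2}{2u_0^2}+\frac{(1-m_t)^2}{2(1-u_0)^2}=1-(8+o(1))\eta\sigma+(4+o(1))\sigma^2\le1 .
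\]
This proves the claim, and so $\E Z_p\le2$.

\emph{The last $p$ draws.} Condition on the first $p$ draws and write $r=r_p$. If $m_{2p}=u$ and $r_{2p}\le p+N$, then at most $p+N-r$ of the last $p$ draws fall below $u$. By \eqref{eq:payoff}, the conditional expectation of $G$ is at most
\begin{equation}\label{eq:sum}
\epsilon\sum_{\text{levels }u\le m_p}g(u)\,\p[Bi(p,u)\le p+N-r].
\end{equation}
Direct substitution gives
\[
g(u)\,\p[Bi(p,u)=i]=L_p(u)\,\p[Bi(p,\tfrac12)=i]\,\Big(\frac u{1-u}\Big)^{i+r-p}.
\]
Here $1+4\eta\le u/(1-u)\le1+9\eta$, the exponent is at most $N$, and $\p[Bi(p,\frac12)=i]\le p^{-1/2}$. Summing over $i$, each summand in \eqref{eq:sum} is at most a constant times
\[
L_p(u)\,\min\big\{N^{-1/2},\ \p[Bi(p,\tfrac12)\le p+N-r]\big\}.
\]

If $r\le p(1+\eta)/2$, then $(\ln L_p)'=(pu-r)/(u(1-u))\ge2N^2$ on $[u_0,u_N]$. The values $L_p(u)$ then grow geometrically across levels and sum to at most $2Z_p$. If $r>p(1+\eta)/2$, they sum to at most $(N+1)Z_p$, and Hoeffding's inequality bounds the last probability by $e^{-N/4}$. In both cases \eqref{eq:sum} is $O(\epsilon Z_p/\sqrt N)$. Hence $V_{\REP}=O(\epsilon/\sqrt N)$.

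The ratio $V_{\STR}/V_{\REP}$ is thus at least a constant times $N$. Finally, $V_{\REP}\ge V_{\STR}/(n+1)$ by Proposition~\ref{prop:universal}, so $1-\ln V_{\REP}=O(N)$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anwar, S., P. Bayer and R. Hjalmarsson (2012). The impact of jury race in criminal trials. \emph{Quarterly Journal of Economics} 127.

Arlotto, A. and I. Gurvich (2019). Uniformly bounded regret in the multisecretary problem. \emph{Stochastic Systems} 9.

Bardi, M. and S. Osher (1991). The nonconvex multidimensional Riemann problem for Hamilton--Jacobi equations. \emph{SIAM Journal on Mathematical Analysis} 22.

Barles, G. and P. Souganidis (1991). Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Analysis} 4.

Brams, S. and M. Davis (1978). Optimal jury selection: A game-theoretic model for the exercise of peremptory challenges. \emph{Operations Research} 26.

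Bray, R. (2019). Logarithmic regret in multisecretary and online linear programs with continuous valuations. Preprint, later published in \emph{Operations Research}.

Cohen, A., A. Klement, Z. Neeman and E. Solan (2026). Adversarial selection. arXiv:2603.24727.

Crandall, M., H. Ishii and P.-L. Lions (1992). User's guide to viscosity solutions of second order partial differential equations. \emph{Bulletin of the American Mathematical Society} 27.

Flanagan, F. (2015). Peremptory challenges and jury selection. \emph{Journal of Law and Economics} 58.

Ford, R. (2010). Modeling the effects of peremptory challenges on jury selection and jury verdicts. \emph{George Mason Law Review} 17.

Hill, T. and R. Kertz (1983). Stop rule inequalities for uniformly bounded sequences of random variables. \emph{Transactions of the American Mathematical Society} 278.

Kostyshak, S. and N. Sukhatme (2025). Down to the last strike: The effect of the jury lottery on criminal convictions. arXiv:2505.18431.

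Lueker, G. (1998). Average-case analysis of off-line and on-line knapsack problems. \emph{Journal of Algorithms} 29.

Moro, A. and M. Van der Linden (2021). Exclusion of extreme jurors and minority representation: The effect of jury selection procedures. arXiv:2102.07222.

Roth, A., J. Kadane and M. DeGroot (1977). Optimal peremptory challenges in trials by juries: A bilateral sequential process. \emph{Operations Research} 25.

Takatsuji, E. (2026). Selecting proportional juries. arXiv:2607.03980.

Zhang, J. (2026). Tight lower bounds for the multi-secretary problem via Bellman certificates. arXiv:2607.02150.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. \emph{Proceedings of the International Conference on Machine Learning}.

\endgroup
\end{document}
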